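# FedMC: Maximal Correlation Governs the Round Complexity of Ill-Conditioned Federated Saddle Point Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated adversarial domain adaptation is a minimax problem whose training deteriorates when labels are spread unevenly over the clients. We ask how many communication rounds a given imbalance costs. To arbitrary client distributions we attach a number $\theta\in[0,1]$, a reweighted maximal correlation between a sample and the client that holds it. For mean-square smooth, blockwise smooth, nonconvex–strongly-concave losses with condition number $\kappa$, our algorithm FedMC finds an $\epsilon$-stationary point in $\widetilde O((1+\theta\sqrt\kappa)L\Delta/\epsilon^2)$ rounds using exact local gradients. We prove that this is optimal, up to logarithms of $\kappa$, for **every** choice of client distributions, once $\theta\sqrt\kappa$ and $L\Delta/\epsilon^2$ exceed an absolute constant. The lower bound holds in high dimension for all randomized algorithms that query the local objectives, with unlimited messages and any dimension-independent number of local steps. If each client sees at most $s$ of $K$ equally likely classes, it holds with $\sqrt{(K-s)/(s(K-1))}$ in place of $\theta$ even when clients can query individual samples, and block designs attain this value.

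## 1 Introduction

Communication is a main bottleneck of federated learning, and label imbalance is a main source of heterogeneity (McMahan et al., 2017). The two meet in federated adversarial domain adaptation, where clients with different mixtures of source and target data train one feature extractor against one domain classifier.

Shen et al. (2021) observed that federated gradient descent ascent (GDA) degrades quickly as these mixtures move apart. They proposed the primal-dual method FedMM and analyzed it for nonconvex–strongly-concave objectives. Their guarantee does not involve the client distributions, so it does not say what an imbalance costs or whether the cost can be avoided.

Existing complexity theory does not answer this either. An accelerated centralized method, run with one gradient per round, needs $\widetilde O(\sqrt\kappa L\Delta/\epsilon^2)$ rounds however the data are split (Lin et al., 2020b; Zhang et al., 2021). Sharper federated bounds assume that the local Hessians are similar. Their lower bounds use clients designed for the proof, and say nothing about a given split.

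**FedMC.** We fix the client distributions and take the worst case over losses only. In this setting one number $\theta$ determines the round complexity of ill-conditioned problems. Under label shift, $\theta$ is the value of a semidefinite program in the label histograms. Its primal solution gives the aggregation weights of our algorithm, and its dual solution gives a hard loss.

**Contributions:**

- FedMC needs $O((1+\theta\sqrt\kappa)\log^2(2\kappa)\lceil L\Delta/\epsilon^2\rceil)$ rounds under Assumptions 1–3 (Theorem 1). The Hessian dissimilarity $\delta$ can be of order $\theta L$, so the factor $\theta\sqrt\kappa$ improves on the similarity rate $\sqrt{\delta/\mu}\asymp\sqrt{\theta\kappa}$.
- For all client distributions with $\theta\sqrt\kappa$ and $L\Delta/\epsilon^2$ above an absolute constant, every randomized algorithm that queries the local objectives needs $\Omega\big(\frac{\theta\sqrt\kappa}{\log(\theta\sqrt\kappa)}\frac{L\Delta}{\epsilon^2}\big)$ rounds in high dimension (Theorem 2 and Corollary 1). Neither bound depends on the number of clients or classes, except through $\theta$.
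- The cost belongs to the game. For two clients with domain proportions $3{:}1$ and $1{:}3$, each player's own problem converges at a rate per round that is independent of $\kappa$. The saddle point problem still pays $\sqrt\kappa$, up to a logarithm (Section 7).

## 2 Centralized Adversarial Domain Adaptation

A sample $\xi\in\Xi$ records an input, its domain, and its class label if it has one. Adversarial domain adaptation trains a feature extractor and a predictor, with joint parameter $\omega\in\mathbb R^{d_1}$, against a domain classifier $\psi\in\mathbb R^{d_2}$ (Ganin et al., 2016). For a loss $F$ and a pooled distribution $\mathcal D$ with expectation $\mathbb E$, the problem is

$$\min_\omega\max_\psi\ f(\omega,\psi):=\mathbb E\,F(\omega,\psi;\xi).$$

We write $z=(\omega,\psi)$ and $\Phi(\omega)=\max_\psi f(\omega,\psi)$, and denote the maximizer by $\psi^\star(\omega)$. A point $\omega$ is *$\epsilon$-stationary* if $\|\nabla\Phi(\omega)\|\le\epsilon$. We allow any loss that satisfies the assumptions of Section 5.

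## 3 Federated Formulation

Client $i\in[N]$ has a distribution $\mathcal D_i$, with expectation $\mathbb E_i$, and the objective $f_i=\mathbb E_iF$. The pooled distribution is $\mathcal D=\frac1N\sum_i\mathcal D_i$. Define

$$\theta^2=\min_{p}\ \sup_{v:\ \mathbb Ev^2\le1}\ \sum_{i=1}^Np_i(\mathbb E_iv-\mathbb Ev)^2,\tag{1}$$

where $p$ ranges over probability vectors. For uniform $p$, the supremum is the squared maximal correlation of $i$ and $\xi$ (Rényi, 1959). Hence $\theta\le1$.

From now on $p$ is a minimizer in (1). Summing over coordinates gives, for every vector-valued $v$,

$$\sum_ip_i\|\mathbb E_iv-\mathbb Ev\|^2\le\theta^2\,\mathbb E\|v\|^2.\tag{2}$$

To compute $\theta$, let $\varphi(\xi)$ list an orthonormal basis in $L^2(\mathcal D)$ of the span of the bounded, centered functions $d\mathcal D_i/d\mathcal D-1$. Put $\rho_i=\mathbb E_i\varphi$. By the minimax theorem,

$$\theta^2=\min_p\lambda_{\max}\Big(\sum_ip_i\rho_i\rho_i^\top\Big)=\max_{X\succeq0,\ \operatorname{tr}X=1}\ \min_i\ \rho_i^\top X\rho_i.\tag{3}$$

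If the clients differ only in the proportions of a label recorded in $\xi$, then (3) depends only on these proportions.

### 3.1 Federated Algorithms

In each round, every client makes at most $Q$ adaptive queries. A query at $z$ returns $f_i(z)$ and $\nabla f_i(z)$. At the end of the round, **all** queries and answers are shared with everyone. The queries and the final output are arbitrary measurable functions of the available information, the client distributions and shared randomness.

This is the intermittent communication model of Woodworth et al. (2018). It contains FedSGDA, FedAvgGDA, FedProxGDA and FedMM, run with full local gradients.

Our lower bound also allows more access. Client $i$ may have a linear space $\mathcal W_i\ni\mathcal D_i$ of finite signed measures. A query then returns the value and gradient of $\int F(z;\xi)\,\nu(d\xi)$ for every $\nu\in\mathcal W_i$. The *standard model* is $\mathcal W_i=\mathbb R\mathcal D_i$. Larger spaces permit class reweighting or the evaluation of individual samples.

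## 4 FedMC Algorithm

Let $\vartheta=\max\{\theta,\kappa^{-1/2}\}$, where $\kappa=L/\mu$ is defined in Section 5. Set

$$\mu_1=36L,\qquad\mu_2=36\vartheta^2L,\qquad\varrho=1+\mu_2/\mu.$$

For a center $c=(c_\omega,c_\psi)$, let $z^c=(\omega^c,\psi^c)$ be the saddle point of

$$f(\omega,\psi)+\tfrac{\mu_1}2\|\omega-c_\omega\|^2-\tfrac{\mu_2}2\|\psi-c_\psi\|^2.$$

To find it, client $i$ works on

$$\mathcal L_i=f_i+\langle\lambda_i,\omega\rangle-\langle\beta_i,\psi\rangle+\tfrac{\mu_1}2\|\omega-c_\omega\|^2-\tfrac{\mu_2}2\|\psi-c_\psi\|^2.$$

This has the form of FedMM's augmented Lagrangian. We set the multipliers by gradient differences, as in DANE (Shamir et al., 2014), and move the center by proximal acceleration. The essential choice is the penalty $\mu_2$, which scales with $\theta^2$ rather than $\theta$.

**Algorithm 1: $\mathrm{Solve}(z;c)$.** Repeat the following $J$ times and return $z$.

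1. In one round, compute $\lambda_i=\nabla_\omega f(z)-\nabla_\omega f_i(z)$ and $\beta_i=\nabla_\psi f_i(z)-\nabla_\psi f(z)$.
2. In a second round, each client starts from $z$, takes $M$ simultaneous GDA steps of size $\eta$ on $\mathcal L_i$, and sends the result $\tilde z_i$.
3. Set $z\leftarrow\sum_ip_i\tilde z_i$.

**Algorithm 2: FedMC.** Start from $z^0=(\omega^0,\psi^0)=0$. For $t=0,\dots,T-1$:

1. Set $y_{-1}=y_0=\psi^t$.
2. For $j=0,\dots,I-1$, set
$$c_j=y_j+\tfrac{\sqrt\varrho-1}{\sqrt\varrho+1}(y_j-y_{j-1}),\qquad(\omega',y_{j+1})=\mathrm{Solve}\big(z^t;(\omega^t,c_j)\big).$$
3. Let $z^{t+1}$ be the last output of Solve.

Return $\omega^t$ for a uniformly random $t\in[T]$.

With $\bar L=(36+\sqrt N)L$ and a large absolute constant $C$, the parameters are

$$\eta=\mu/\bar L^2,\qquad M=\lceil2(\bar L/\mu)^2\log(12\sqrt\kappa)\rceil,\qquad J=\lceil C\log2\kappa\rceil,$$
$$I=\lceil C\sqrt\varrho\log2\kappa\rceil,\qquad T=\lceil600L\Delta/\epsilon^2\rceil.$$

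## 5 Convergence Analysis

We take $F(\cdot;\xi)$ to be continuously differentiable, with $F(0;\cdot)$ and $\nabla F(0;\cdot)$ integrable.

**Assumption 1** (Smoothness). For each $\xi$, $\nabla_\omega F$ is $L$-Lipschitz in $\omega$ and $\nabla_\psi F$ is $L$-Lipschitz in $\psi$. Moreover,
$$\mathbb E\|\nabla F(z;\xi)-\nabla F(z';\xi)\|^2\le L^2\|z-z'\|^2.$$

**Assumption 2** (Strong concavity). Each $F(\omega,\cdot;\xi)$ is $\mu$-strongly concave. We write $\kappa=L/\mu$.

**Assumption 3** (Initialization). $\Phi(0)-\inf\Phi\le\Delta$ and $\Phi(0)-f(0,0)\le\Delta$.

Assumption 1 holds whenever every $F(\cdot;\xi)$ is $L$-smooth. The assumptions imply that $\psi^\star$ is $\kappa$-Lipschitz, that $\Phi$ is $2\kappa L$-smooth, and that $\nabla\Phi(\omega)=\nabla_\omega f(\omega,\psi^\star(\omega))$ (Lin et al., 2020a, Lemma 4.3). The proofs are in the Appendix.

### 5.1 Upper Bound

The first lemma shows that averaging the local models costs only a term of order $\theta^2L$.

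**Lemma 1** (Averaging). Let $H(\cdot;\xi)\ge0$ be convex and $L$-smooth, with $H(\psi^c;\xi)=0$. For any points $\psi_i$ and $\bar\psi=\sum_ip_i\psi_i$,
$$\mathbb EH(\bar\psi)\le2\sum_ip_i\mathbb E_iH(\psi_i)+\tfrac52\theta^2L\sum_ip_i\|\psi_i-\psi^c\|^2.$$

This makes the inner loop contract at a constant rate.

**Lemma 2** (Inner loop). $\|\mathrm{Solve}(z;c)-z^c\|\le\sqrt{2\kappa}\,2^{-J}\|z-z^c\|$.

Let $\hat z^t$ be the saddle point of $f+\frac{\mu_1}2\|\omega-\omega^t\|^2$.

**Lemma 3** (Acceleration). $\|z^{t+1}-\hat z^t\|\le\|z^t-\hat z^t\|/(16\kappa^2)$.

**Theorem 1** (Convergence of FedMC). Under Assumptions 1–3, FedMC returns an $\epsilon$-stationary point with probability at least $2/3$. It runs in the standard model and uses
$$O\Big((1+\theta\sqrt\kappa)\log^2(2\kappa)\,\big\lceil L\Delta/\epsilon^2\big\rceil\Big)$$
rounds, with $O(N\kappa^2\log2\kappa)$ queries per client and round.

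### 5.2 Lower Bound

A *mask of level $\tau>0$* is a bounded measurable map $m:\Xi\to\mathbb R^{d_m}$ such that

$$\mathbb Em=0,\qquad\mathbb E\|m\|^2\le1,\qquad\Big\|\int m\,d\nu\Big\|\ge\tau\,|\nu(\Xi)|\quad\text{for all }\nu\in\textstyle\bigcup_i\mathcal W_i.$$

Thus a mask is noise that cancels in the pooled distribution, but that no single client can cancel. By (2), $\tau\le\theta\le1$.

**Lemma 4** (Duality). In the standard model, if $\theta>0$ then there is a mask of level $\theta$.

**Theorem 2** (Lower bound). There are absolute constants $c_0,C_0>0$ with the following property. Fix any client distributions and spaces $\mathcal W_i$ that admit a mask $m$ of level $\tau$. Suppose that $\tau\sqrt\kappa\ge C_0$ and $L\Delta\ge C_0\epsilon^2$. For every $Q$ there are dimensions $d_1,d_2$ in which every algorithm with at most
$$c_0\,\frac{\tau\sqrt\kappa}{\log(\tau\sqrt\kappa)}\cdot\frac{L\Delta}{\epsilon^2}$$
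rounds finds an $\epsilon$-stationary point with probability at most $1/10$ on some loss satisfying Assumptions 1–3. If $\|m\|\le1$ everywhere, then this loss is $L$-smooth for every $\xi$.

Lemma 4 and the two theorems give our main result.

**Corollary 1.** Fix any client distributions, and suppose that $\theta\sqrt\kappa\ge C_0$ and $L\Delta\ge C_0\epsilon^2$. In the standard model, the optimal dimension-free round complexity under Assumptions 1–3 is
$$\widetilde\Theta\big(\theta\sqrt\kappa\,L\Delta/\epsilon^2\big),$$
where only logarithms of $\kappa$ are hidden.

**Remark.** The mask is added to the coupling between $\omega$ and $\psi$, where it affects neither strong concavity nor $f$. It does not hide anything completely: one masked link only multiplies a client's correlation with the next useful direction by a factor of at most $2^{-1/2}$. We therefore compose logarithmically many links in a tensor product. We follow them by a convex term that is insensitive to the remaining weak correlation. Each such unit takes one round to cross.

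## 6 Related Work

Convergence bounds for federated nonconvex minimax optimization were given by Deng and Mahdavi (2021), Shen et al. (2021) and Sharma et al. (2022). Hou et al. (2021) combined drift correction with proximal acceleration for federated saddle point problems.

Under Hessian dissimilarity $\delta$, the optimal dependence is $\sqrt{\delta/\mu}$ for strongly convex minimization (Arjevani and Shamir, 2015; Jiang et al., 2024). It is $\delta/\mu$ for strongly monotone saddle point problems (Beznosikov et al., 2021; Zhou et al., 2024). Bylinkin et al. (2026) use different similarity constants for different modes of the data. We know of no earlier work that determines the round complexity of a minimax class for each fixed family of client distributions.

The outer loops of FedMC follow Lin et al. (2020b) and Zhang et al. (2021). Bounding gradient variance by a Bregman divergence is familiar from variance reduction (Johnson and Zhang, 2013).

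Our hard loss joins a nonconvex chain, in the spirit of Carmon et al. (2021), by long dual paths. This idea is due to Li et al. (2021) and Zhang et al. (2021). Zhou (2026) assigns the path edges to different components to obtain finite-sum bounds for zero-respecting methods. Hiding directions by random rotations and flat regions follows Woodworth and Srebro (2016), and Chewi et al. (2023) use rotational invariance to analyze adaptive matrix queries. The new ingredients are Lemma 1, the masks, and their tensor composition.

## 7 Examples

**Two clients.** Suppose the clients draw from the source domain with probabilities $\pi$ and $1-\pi$, and otherwise from the target domain. This is the population version of Figure 2 in Shen et al. (2021). Let $m=\pm1$ indicate the domain. Then $d\mathcal D_i/d\mathcal D-1=\pm(2\pi-1)m$, so $\theta=|2\pi-1|$ and $m$ is an optimal mask. In the range of Corollary 1, the complexity is
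$$\widetilde\Theta\big(|2\pi-1|\sqrt\kappa\,L\Delta/\epsilon^2\big).$$

Take $\pi=3/4$, and let $\omega$ be fixed. The Bregman divergence of $-f_1(\omega,\cdot)$ lies between $\frac12$ and $\frac32$ times that of $-f(\omega,\cdot)$. The Bregman gradient method, with exact local solves on client 1, therefore maximizes $f(\omega,\cdot)$ at the linear rate $2/3$ for every $\kappa$ (Lu et al., 2018, Theorem 3.1). For fixed $\psi$, the rate of gradient descent on $\omega$ does not involve $\kappa$ either. The factor $\sqrt\kappa$ comes from the interaction of the players.

**Clients with $s$ of $K$ classes.** Let the classes be equally likely, and let each client see at most $s<K$ of them. Allow $\mathcal W_i$ to contain all signed measures on the samples of these classes. On class $k$, put
$$m=\frac{Ke_k-\mathbf 1}{\sqrt{K(K-1)}},$$
which is a centered unit vector. If $\nu$ gives mass $\nu_k$ to class $k$, then Cauchy–Schwarz gives
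$$\Big\|\int m\,d\nu\Big\|^2=\frac{K\sum_k\nu_k^2-\nu(\Xi)^2}{K-1}\ge\frac{K-s}{s(K-1)}\,\nu(\Xi)^2.$$
Theorem 2 thus applies with $\tau^2=\frac{K-s}{s(K-1)}$, whatever the assignment of classes.

Now suppose that the class sets form a 2-design, such as the lines of a projective plane. Let each client mix its $s$ classes uniformly, with common class-conditional distributions. For a centered function $v$ of the class,
$$\frac1N\sum_i(\mathbb E_iv)^2=\frac1s\Big(1-\frac{s-1}{K-1}\Big)\mathbb Ev^2=\tau^2\,\mathbb Ev^2.$$
Hence $\theta=\tau$. In the range of Corollary 1, FedMC is then near-optimal even among algorithms that access individual samples.

**The number of classes per client does not determine the cost.** Let $4\mid K$ and $s\le K/2$, and give each client $s$ cyclically consecutive classes. Every client misses one of four equal arcs. The preceding mask, applied to the arcs, has level $1/3$. This assignment therefore pays $\sqrt\kappa$, whereas a design with the same $s$ pays $\sqrt{\kappa/s}$, up to logarithms.

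## 8 Conclusions

For ill-conditioned nonconvex–strongly-concave losses, fixed client distributions multiply the centralized complexity by $\theta$, up to logarithms. The result has three limits.

- The bounds do not match when $\theta\sqrt\kappa$ is below a constant.
- With access beyond the standard model, they match only when a mask of level comparable to $\theta$ exists, as it does for designs.
- They concern exact gradients of the $f_i$. Disjoint finite datasets, regarded as the distributions $\mathcal D_i$, have $\theta=1$. We do not analyze the sampling error of population objectives.

## A Appendix: Convergence Analysis for FedMC

We repeatedly use that a nonnegative $L$-smooth function $H$ satisfies $\|\nabla H\|^2\le2LH$. In particular, $\sqrt H$ is $\sqrt{L/2}$-Lipschitz.

### A.1 Proof of Lemma 1

Put $h=\mathbb EH(\bar\psi)$ and $A=\sum_ip_i\mathbb E_iH(\psi_i)$. Convexity and the identity $\sum_ip_i(\psi_i-\bar\psi)=0$ give

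$$A\ge h+\sum_ip_i(\mathbb E_i-\mathbb E)H(\bar\psi)+\sum_ip_i\big\langle(\mathbb E_i-\mathbb E)\nabla H(\bar\psi),\ \psi_i-\bar\psi\big\rangle.$$

We have $\mathbb EH(\bar\psi)^2\le\frac L2\|\bar\psi-\psi^c\|^2h$ and $\mathbb E\|\nabla H(\bar\psi)\|^2\le2Lh$. Let
$$\Sigma=\sum_ip_i\|\psi_i-\psi^c\|^2=\|\bar\psi-\psi^c\|^2+\sum_ip_i\|\psi_i-\bar\psi\|^2.$$
By (2) and Cauchy–Schwarz,

$$\begin{aligned}h&\le A+\theta\sqrt{Lh}\Big(\tfrac1{\sqrt2}\|\bar\psi-\psi^c\|+\sqrt2\Big(\sum_ip_i\|\psi_i-\bar\psi\|^2\Big)^{1/2}\Big)\\&\le A+\theta\sqrt{\tfrac52Lh\Sigma}\ \le\ A+\tfrac h2+\tfrac54\theta^2L\Sigma.\qquad\square\end{aligned}$$

### A.2 Proof of Lemma 2

Define

$$H(\psi;\xi)=F(z^c;\xi)+\langle\nabla_\psi F(z^c;\xi),\psi-\psi^c\rangle-F(\omega^c,\psi;\xi),$$
$$\|z\|_\circ^2=L\|\omega\|^2+\vartheta^2L\|\psi\|^2,\qquad V(z)=\|z-z^c\|_\circ^2+\mathbb EH(\psi).$$

The function $H$ satisfies the hypotheses of Lemma 1. Also,
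$$\mu\|z-z^c\|^2\le V(z)\le2L\|z-z^c\|^2,$$
and $\sqrt V$ is $\sqrt{2L}$-Lipschitz. It suffices to show that one repetition halves $\sqrt V$. Below, $V$ denotes its value at the current point $z$.

*Exact local solutions.* Let $G_i=(\nabla_\omega f_i,-\nabla_\psi f_i)$, and define $G$ from $f$ in the same way. Let $z_i$ be the saddle point of $\mathcal L_i$, and put $e_i=z_i-z^c$. Subtracting the optimality conditions of $z_i$ and $z^c$ gives

$$G_i(z_i)-G_i(z^c)+\operatorname{diag}(\mu_1,\mu_2)\,e_i=\zeta_i,\qquad\zeta_i:=(G_i-G)(z)-(G_i-G)(z^c).\tag{4}$$

Write $D_g(a,b)=g(a)-g(b)-\langle\nabla g(b),a-b\rangle$. The function values cancel in the identity

$$\begin{aligned}\langle G_i(z_i)-G_i(z^c),e_i\rangle={}&D_{f_i(\cdot,\psi^c)}(\omega_i,\omega^c)+D_{f_i(\cdot,\psi_i)}(\omega^c,\omega_i)\\&+D_{-f_i(\omega^c,\cdot)}(\psi_i,\psi^c)+D_{-f_i(\omega_i,\cdot)}(\psi^c,\psi_i).\end{aligned}$$

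The first two terms sum to at least $-L\|\omega_i-\omega^c\|^2$. The third equals $\mathbb E_iH(\psi_i)$, and the fourth is nonnegative. Hence (4) gives

$$\mathbb E_iH(\psi_i)+35\|e_i\|_\circ^2\le\langle\zeta_i,e_i\rangle.\tag{5}$$

By (2) and Assumption 1, the two blocks of $\zeta_i$ satisfy

$$\sum_ip_i\|\zeta_i^\omega\|^2\le\theta^2L^2\|z-z^c\|^2,\qquad\sum_ip_i\|\zeta_i^\psi\|^2\le\theta^2\big(2L^2\|\omega-\omega^c\|^2+4L\,\mathbb EH(\psi)\big).$$

For the second bound, split the gradient difference at the point $(\omega^c,\psi)$. Since $\theta\le\vartheta\le1$, it follows that

$$\sum_ip_i\Big(\frac{\|\zeta_i^\omega\|^2}L+\frac{\|\zeta_i^\psi\|^2}{\vartheta^2L}\Big)\le4V.$$

Put $S^2=\sum_ip_i\|e_i\|_\circ^2$ and $A=\sum_ip_i\mathbb E_iH(\psi_i)$. Averaging (5) yields $A+35S^2\le2S\sqrt V$. By Lemma 1, the point $z^+=\sum_ip_iz_i$ satisfies

$$V(z^+)\le2A+\tfrac72S^2\le4S\sqrt V-66.5\,S^2\le V/16.$$

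*Finitely many local steps.* Since $\mathcal D_i\le N\mathcal D$, each $f_i$ is $\sqrt NL$-smooth. The GDA operator of $\mathcal L_i$ is therefore $\bar L$-Lipschitz, and it is $\mu$-strongly monotone. Each local step contracts the distance to $z_i$ by the factor $(1-\mu^2/\bar L^2)^{1/2}$, so
$$\|\tilde z_i-z_i\|\le\frac{\|z-z_i\|}{12\sqrt\kappa}.$$

Also, $\sum_ip_i\|z-z_i\|\le(\sqrt V+S)/\sqrt\mu\le2\sqrt{V/\mu}$. Replacing $z_i$ by $\tilde z_i$ thus changes $\sqrt{V(z^+)}$ by at most $\frac{2\sqrt2}{12}\sqrt V\le\frac14\sqrt V$. $\square$

### A.3 Proof of Lemma 3

Write $\hat z=\hat z^t=(\hat\omega,\hat\psi)$, $r=\|z^t-\hat z\|$ and $\beta=\sqrt{2\kappa}\,2^{-J}$. The function
$$\Psi(\psi)=-\min_\omega\big[f(\omega,\psi)+\tfrac{\mu_1}2\|\omega-\omega^t\|^2\big]$$
is $\mu$-strongly convex. Its Moreau envelope $\phi(y)=\min_\psi[\Psi(\psi)+\frac{\mu_2}2\|\psi-y\|^2]$ is $\mu_2$-smooth and $(\mu_2/\varrho)$-strongly convex, with minimizer $\hat\psi$.

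For the center $c=(\omega^t,c_j)$, we have $\psi^c=c_j-\nabla\phi(c_j)/\mu_2$. The proximal map is nonexpansive, and the minimizing $\omega$ is $\frac1{35}$-Lipschitz in $\psi$. Hence $\|z^c-\hat z\|\le2\|c_j-\hat\psi\|$. By Lemma 2, the error of Solve is at most $\beta(r+2\|c_j-\hat\psi\|)$.

The loop over $j$ is thus Nesterov's method on $\phi$ with inexact steps. Put

$$v_j=y_{j-1}+\sqrt\varrho\,(y_j-y_{j-1}),\qquad E_j^2=\frac2{\mu_2}\big(\phi(y_j)-\phi(\hat\psi)\big)+\frac1\varrho\|v_j-\hat\psi\|^2.$$

An exact step from any state multiplies $E_j^2$ by at most $1-\varrho^{-1/2}$. This is the standard potential inequality for smooth strongly convex functions (Bansal and Gupta, 2019).

The quantity $E_{j+1}$ is $\sqrt2$-Lipschitz in $y_{j+1}$. Since $c_j$ is a convex combination of $y_j$ and $v_j$, we have $\|c_j-\hat\psi\|\le\sqrt\varrho\,E_j$. Therefore

$$E_{j+1}\le\Big(1-\frac1{2\sqrt\varrho}\Big)E_j+\sqrt2\,\beta\,(r+2\sqrt\varrho\,E_j),\qquad E_0\le\sqrt2\,r.$$

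If $\beta\le1/(12\varrho)$, this gives $E_j\le(\sqrt2\,e^{-j/(4\sqrt\varrho)}+6\sqrt\varrho\,\beta)\,r$. Finally,

$$\|z^{t+1}-\hat z\|\le\beta r+3\sqrt\varrho\,E_{I-1}\le\big(5\sqrt\varrho\,e^{-(I-1)/(4\sqrt\varrho)}+19\varrho\beta\big)\,r.$$

Since $\varrho\le37\kappa$, the lemma follows when $C$ is large enough. $\square$

### A.4 Proof of Theorem 1

Put $s_t=\|\hat\omega^t-\omega^t\|$, $\delta_{t+1}=\|z^{t+1}-\hat z^t\|$ and $\delta_0=\|\psi^\star(0)\|/(2\kappa)$. Assumptions 2 and 3 give $\delta_0^2\le\Delta/(2L)$.

Since $\hat\psi^t=\psi^\star(\hat\omega^t)$, we have $\|\psi^t-\psi^\star(\omega^t)\|\le2\kappa\delta_t$ for all $t$. Hence $\|z^t-\hat z^t\|\le2\kappa(s_t+\delta_t)$, and Lemma 3 gives
$$\kappa^2\delta_{t+1}^2\le(s_t^2+\delta_t^2)/32.$$

The envelope $\widetilde\Phi(\omega)=\min_{\omega'}[\Phi(\omega')+\frac{\mu_1}2\|\omega'-\omega\|^2]$ satisfies

$$\widetilde\Phi(\omega^{t+1})\le\Phi(\hat\omega^t)+\tfrac{\mu_1}2\delta_{t+1}^2=\widetilde\Phi(\omega^t)-\tfrac{\mu_1}2(s_t^2-\delta_{t+1}^2).$$

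Let $S=\sum_{t<T}s_t^2$ and $Z=\kappa^2\sum_{t=1}^T\delta_t^2$. Summing the two inequalities over $t$ gives $31Z\le S+\delta_0^2$ and $S\le\Delta/(18L)+Z$. Thus $Z\le\Delta/(54L)$ and $S\le2\Delta/(27L)$.

Since $\|\nabla\Phi(\omega^{t+1})\|\le\mu_1s_t+2\kappa L\delta_{t+1}$, we obtain
$$\sum_{t=1}^T\|\nabla\Phi(\omega^t)\|^2\le200L\Delta.$$
Markov's inequality gives the success probability. The number of rounds is $2JIT$, and $\sqrt\varrho=O(1+\theta\sqrt\kappa)$. $\square$

## B Appendix: The Lower Bound

The auxiliary notation of Appendix A is not used here.

### B.1 Proof of Lemma 4

Let $X$ attain the maximum in (3), and put $m=X^{1/2}\varphi$. This map is bounded and centered, and $\mathbb E\|m\|^2=\operatorname{tr}X=1$. For every $i$, we have $\|\mathbb E_im\|^2=\rho_i^\top X\rho_i\ge\theta^2$. $\square$

### B.2 The Hard Loss

We first take $L=60$ and $\mu=60/\kappa$. For an integer $n\ge2$, put

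$$\gamma=\frac{10^{-6}}{36n},\qquad\ell=\lceil2\log_2(2/\gamma)\rceil,\qquad\sigma=\frac\tau{\sqrt{n\ell}}.$$

Choose the largest $n$ for which

$$16\mu n^2\ell^2\le10^{-6}\tau^2.\tag{6}$$

If $C_0$ is large, then $n$ exists, $\mu\le1$, and $n=\Omega(\tau\sqrt\kappa/\log(\tau\sqrt\kappa))$.

In $\mathcal H=\mathbb R\oplus\mathbb R^{d_m}$, let $e=(1,0)$ and $b(\xi)=(\tau,m(\xi))$. Then $\mathbb Eb=\tau e$. Fix integers $T\ge1$ and $D$.

**Cells.** There are cells $k=0,\dots,k^*$, where $k^*=T(n+1)$. Each cell has an independent uniform unit vector $v_k\in\mathbb R^D$, an input $\mathrm{in}_k$, an output $\mathrm{out}_k$ and a unit exit direction $u_k$.

Cell $k=t(n+1)$ is *gate $t$*. It has one primal block $w_t\in\mathbb R^D$, and we set
$$\mathrm{in}_k=\mathrm{out}_k=w_t,\qquad u_k=-v_k,\qquad a_t=\langle u_k,w_t\rangle.$$

Each of the other $Tn$ cells is a *relay*. A relay has its own primal blocks $x_1,\dots,x_\ell$ and dual blocks $\psi_0,\dots,\psi_\ell$, with $x_j,\psi_j\in\mathcal H^{\otimes j}\otimes\mathbb R^D$. It also has independent Haar orthogonal maps $R_1,\dots,R_\ell$ on these spaces, and $R_0=\mathrm{Id}$. We set

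$$\mathrm{in}_k=\sigma\psi_0,\qquad\mathrm{out}_k=\sigma\psi_\ell,\qquad u_k=R_\ell(e^{\otimes\ell}\otimes v_k),$$
$$(B(\xi)\psi)_j=\tau\psi_j-R_j\big(b(\xi)\otimes R_{j-1}^\top\psi_{j-1}\big),\qquad j=1,\dots,\ell.$$

The vectors $w,x,\psi$ collect the blocks of all cells, and $\omega=(w,x)$.

**Locks.** For $k\ge1$, let $\zeta_k=(\mathrm{out}_{k-1},\mathrm{in}_k)$ and $q_k=(u_{k-1},-v_k)/\sqrt2$. Put $d_k=\sqrt2\langle q_k,\zeta_k\rangle$ and

$$\Lambda_k=\tfrac12\operatorname{dist}\big(\zeta_k,\ \{\zeta:\|\zeta\|\le6,\ |\langle q_k,\zeta\rangle|\le6\gamma\}\big)^2.$$

This function is convex and 1-smooth in $\zeta_k$. It has two further properties.

- **(L1)** We always have $\Lambda_k\ge\frac14(|d_k|-9\gamma)_+^2$. If $\|\zeta_k\|\le6$, then $\Lambda_k\le\frac14d_k^2$.
- **(L2)** If $|\langle q_k,\zeta_k\rangle|\le\gamma\|\zeta_k\|$, then $\Lambda_k$ has the same value and gradient as $\frac12(\|\zeta_k\|-6)_+^2$.

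Property (L1) follows by comparing the set with the slab that contains it, and by projecting onto $q_k^\perp$. Property (L2) holds because the projection of $\zeta_k$ onto the ball then lies in the slab.

Let $\alpha_k=2$ if cell $k-1$ or cell $k$ is a gate. Otherwise let $\alpha_k=2(n-1)$.

**The loss.** Let $\chi(0)=0$ and $\chi'(s)=\operatorname{clip}(s):=\min\{1,\max\{0,s\}\}$. Define

$$h(w)=-a_0+\sum_{t=0}^T\Big[6\|w_t\|^2-12\chi\big(a_t-\gamma\sqrt{1+\|w_t\|^2}\big)\Big],$$
$$g(w,\psi)=\sum_{k=1}^{k^*}\alpha_k\Lambda_k+\frac\mu2\|\psi\|^2,$$
$$F(\omega,\psi;\xi)=h(w)+\tfrac12\|x\|^2+\langle x,B(\xi)\psi\rangle-g(w,\psi).\tag{7}$$

The function $h$ is 48-smooth. The function $g$ is jointly convex and $\mu$-strongly convex in $\psi$. It is 5-smooth, since each weighted lock is 2-smooth in $(w,\psi)$ and each block enters at most two locks. Finally, $\|B(\xi)\|\le2+\|m(\xi)\|$.

Assumptions 1 and 2 therefore hold with $L=60$. If $\|m\|\le1$, then every $F(\cdot;\xi)$ is 60-smooth.

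### B.3 Stationary Points

**Lemma 5.** For every value of the random vectors and maps, $\Phi(0)=f(0,0)=0$ and $\inf\Phi\ge-11(T+1)$. Moreover, $\|\nabla\Phi(\omega)\|\le1/30$ implies $a_T>1$ and $\|w_T\|\le3$.

*Proof.* The first claim holds because $h(0)=0$, $g\ge0$ and $g(0,0)=0$.

Let $B=\mathbb EB(\xi)$. In each relay, $(B\psi)_j=\tau(\psi_j-U_j\psi_{j-1})$, where $U_j\psi=R_j(e\otimes R_{j-1}^\top\psi)$ is an isometry.

*Step 1: eliminating $x$.* Define
$$\bar\Phi(w)=h(w)-\min_\psi\big[g(w,\psi)+\tfrac12\|B\psi\|^2\big].$$
Let $\bar\psi$ be the minimizer, and put $\bar x=-B\bar\psi$. Evaluating $f$ at $\bar\psi$ shows that $\Phi(w,x)\ge\bar\Phi(w)$.

Let $\psi=\psi^\star(w,x)$. The optimality conditions and the envelope theorem give
$$\nabla_\psi g(w,\psi)=B^\top x,\qquad\nabla_\psi g(w,\bar\psi)=B^\top\bar x,\qquad\nabla_x\Phi=x+B\psi.$$
By cocoercivity of $\nabla g$,

$$\begin{aligned}\tfrac15\|\nabla g(w,\psi)-\nabla g(w,\bar\psi)\|^2&\le\langle x-\bar x,B(\psi-\bar\psi)\rangle\\&=\langle x-\bar x,\nabla_x\Phi\rangle-\|x-\bar x\|^2\le\tfrac14\|\nabla_x\Phi\|^2.\end{aligned}$$

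Since $\nabla\bar\Phi-\nabla_w\Phi=\nabla_wg(w,\psi)-\nabla_wg(w,\bar\psi)$, we obtain

$$\|\nabla\bar\Phi\|\le\|\nabla_w\Phi\|+\tfrac{\sqrt5}2\|\nabla_x\Phi\|\le\tfrac32\|\nabla\Phi\|.\tag{8}$$

*Step 2: the paths between gates.* The minimization over $\psi$ separates over the stretches between consecutive gates, so
$$\bar\Phi=h-\sum_{t=1}^T\Gamma_t(w_{t-1},w_t).$$
Each $\Gamma_t$ is nonnegative and vanishes at $0$. It is convex and 2-smooth, being a partial minimum of a jointly convex function that is 2-smooth in $(w_{t-1},w_t)$. Hence
$$\bar\Phi\ge\sum_t(4\|w_t\|^2-13\|w_t\|)\ge-11(T+1).$$

We claim that

$$\big|\Gamma_t-\tfrac18(a_{t-1}+a_t)^2\big|\le10^{-6}\qquad\text{if }\|w_{t-1}\|,\|w_t\|\le4.\tag{9}$$

To each dual block of a relay $k$, assign the amplitude $\langle R_j(e^{\otimes j}\otimes v_k),\sigma\psi_j\rangle$. Preceded by $a_{t-1}$ and followed by $-a_t$, these amplitudes form a sequence along the stretch. Its successive differences sum to $a_{t-1}+a_t$.

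Call a cost $d^2/(2c)$ on a difference $d$ a spring of compliance $c$. The stretch has the following springs.

- Each of the $n\ell$ terms $\frac12\|(B\psi)_j\|^2$ is at least a spring of compliance $1/(n\ell)$. Equality holds when the blocks are parallel to the directions above.
- By (L1), each of the $n+1$ locks is a spring of compliance $2/\alpha_k$, with slack at most $9\gamma$.

The compliances sum to $1+2+1=4$. Cauchy–Schwarz and $|a_{t-1}+a_t|\le8$ give

$$\Gamma_t\ge\tfrac18\big(|a_{t-1}+a_t|-9(n+1)\gamma\big)_+^2\ge\tfrac18(a_{t-1}+a_t)^2-18(n+1)\gamma.$$

For the reverse bound, take parallel blocks whose differences are proportional to the compliances. All amplitudes then lie in $[-4,4]$, so every $\|\zeta_k\|\le6$. The springs cost at most $\frac18(a_{t-1}+a_t)^2$, and the term $\frac\mu2\|\psi\|^2$ costs at most $16\mu n^2\ell^2/\tau^2$. The choice of $\gamma$ and (6) now prove (9).

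The difference in (9) is 2-smooth. Taking a step of length $10^{-3}$ shows that its gradient has norm at most $0.003$ whenever $\|w_{t-1}\|,\|w_t\|\le3$.

*Step 3: the gates.* Suppose that $\|\nabla\Phi\|\le1/30$. Then $\|\nabla\bar\Phi\|\le1/20$ by (8). Let $W=\max_t\|w_t\|$. At a maximizing $t$,

$$\|\nabla_{w_t}\bar\Phi\|\ge12W-12(1+\gamma)-1-4\sqrt2\,W\ge6W-14.$$

Hence $W\le3$.

Now project $\nabla_{w_t}\bar\Phi$ on the exit direction of gate $t$. Dropping the $\gamma$ terms in $h$ changes this projection by at most $60\gamma$. Replacing the adjacent $\Gamma$'s by their quadratic approximations changes it by at most $0.006$. For every $t$, therefore,

$$\big|12(a_t-\operatorname{clip}(a_t))-P_t\big|\le0.1,\qquad P_t:=\mathbf 1_{t=0}+\tfrac14\sum_{|t'-t|=1}(a_t+a_{t'}).\tag{10}$$

Suppose that the smallest $a_t$ is negative. At that index $P_t\ge a_t$, so (10) gives $11a_t\ge-0.1$. Thus $a_t\ge-0.01$ for all $t$.

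Suppose that some $a_t\le1$, and take the first such $t$. Then (10) gives $P_t\le0.1$. However, either $t=0$ or $a_{t-1}>1$, and in both cases $P_t\ge\frac14(1-0.03)$. This contradiction shows that $a_T>1$. $\square$

### B.4 One Relay per Round

**Lemma 6.** If $D$ is large enough in terms of $N,Q,T,n$ and $d_m$, then every algorithm with at most $Tn$ rounds outputs a point with $|a_T|\le\gamma\|w_T\|$ with probability at least $9/10$.

*Proof.* We compare the actual run with a run on truncated losses.

Form $F^{[k]}$ from (7) in two steps. Replace each lock $\Lambda_{k'}$ with $k'>k$ by $\frac12(\|\zeta_{k'}\|-6)_+^2$. Then delete the $\chi$ terms of all gates after cell $k$. The result does not depend on $v_{k'}$ for any $k'>k$.

Let $k(r)$ be the index of the $r$-th relay. In the *truncated run*, the queries of round $r$ are answered using $F^{[k(r)]}$. Consider the event that in this run, for every $r$, every query of round $r$ satisfies

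$$|\langle v_k,\mathrm{in}_k\rangle|\le\gamma\|\mathrm{in}_k\|\ \ (k>k(r)),\qquad|\langle u_k,\mathrm{out}_k\rangle|\le\gamma\|\mathrm{out}_k\|\ \ (k\ge k(r)),\tag{11}$$

and the output satisfies the first inequality for $k=k^*$.

On this event, (L2) applies to all replaced locks, and the deleted $\chi$ terms vanish together with their gradients. By induction on the queries, the truncated and actual runs then coincide. The number of inequalities does not depend on $D$. It therefore suffices to show that each one fails with probability tending to $0$ as $D\to\infty$, uniformly over algorithms.

*Later cells.* For $k>k(r)$, the vector $v_k$ is independent of the query and of all the rotations. The vector $u_k$ is an isometric image of $v_k$. By Chebyshev's inequality, each of these conditions fails with probability at most $1/(\gamma^2D)$. The same argument applies to the output, since $k(Tn)<k^*$.

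*The current relay.* It remains to treat $k=k(r)$ and a query of a fixed client $i$ in round $r$. Condition on the algorithm's randomness and on all other cells. Write $v=v_k$, and let $R_1,\dots,R_\ell$ be the rotations of this relay.

Rounds $1,\dots,r$ depend on these rotations only through $B(\xi)$. Rounds $1,\dots,r-1$ do not depend on $v$.

After each query in the first $r-1$ rounds, reveal the vectors $R_j^\top x_j$ and $R_j^\top\psi_j$. Let $\mathcal Z\subseteq\mathbb R^D$ be the smallest subspace such that every vector revealed so far lies in its space $\mathcal H^{\otimes j}\otimes\mathcal Z$. Also reveal each $R_j$ on $\mathcal H^{\otimes j}\otimes\mathcal Z$. These data determine the answer to the query. At the end,

$$\dim\mathcal Z\le D_0:=2(\ell+1)(d_m+1)^\ell NQTn.$$

Each revelation evaluates some $R_j$ or $R_j^\top$ at a vector determined by the earlier revelations. By invariance of Haar measure, conditionally on all revealed data, the $R_j$ are independent and uniform among the orthogonal maps with the revealed restrictions. The vector $v$ remains uniform and independent of them.

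Let $V_i=\{\int b\,d\nu:\nu\in\mathcal W_i\}$, and let $\Pi_j$ be the orthogonal projector onto $V_i^{\otimes j}$, with $\Pi_0=1$. For $b'=\int b\,d\nu$, the mask property gives
$$\|b'\|^2\ge2\tau^2\nu(\Xi)^2=2\langle e,b'\rangle^2.$$
Hence $\|\Pi_1e\|^2\le\frac12$, and

$$\|\Pi_\ell e^{\otimes\ell}\|\le2^{-\ell/2}\le\gamma/2.\tag{12}$$

Given the revealed data, draw a fresh uniform orthogonal map $O$ of $\mathbb R^D$ that fixes $\mathcal Z$ pointwise. Put

$$\Sigma_j=\Pi_j\otimes\mathrm{Id}+(\mathrm{Id}-\Pi_j)\otimes O,\qquad R_j'=R_j\Sigma_j.$$

Each $\Sigma_j$ is orthogonal and fixes $\mathcal H^{\otimes j}\otimes\mathcal Z$ pointwise, and $\Sigma_0=\mathrm{Id}$. Thus $(R',v)$ and $(R,v)$ have the same conditional law.

For $b'\in V_i$, we have $\Sigma_j(b'\otimes y)=b'\otimes\Sigma_{j-1}y$. Therefore

$$R_j'\big(b'\otimes R_{j-1}'^{\top}\psi_{j-1}\big)=R_j\big(b'\otimes R_{j-1}^\top\psi_{j-1}\big).$$

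So client $i$'s entire oracle in round $r$ is the same under $R'$ as under $R$, and the client makes the same queries.

Let $\hat\psi$ be the normalized block $\psi_\ell$ of the query in question. (A zero block satisfies (11) trivially.) Then $\langle\hat\psi,u_k\rangle$ has the same law as

$$\big\langle\hat\psi,\ R_\ell(\Pi_\ell e^{\otimes\ell}\otimes v)\big\rangle+\big\langle\hat\psi,\ R_\ell\big((\mathrm{Id}-\Pi_\ell)e^{\otimes\ell}\otimes Ov\big)\big\rangle.$$

The first term has absolute value at most $\gamma/2$, by (12). The second equals $\langle\hat h,Ov\rangle$ for a vector $\hat h$ that is determined by $(R,v)$ and has $\|\hat h\|\le1$.

The projection of $v$ on $\mathcal Z$ has expected squared norm at most $D_0/D$. The remaining part of $Ov$ has a uniform direction in $\mathcal Z^\perp$. The second term therefore has second moment at most $(D_0+1)/(D-D_0)$. By Chebyshev's inequality, the probability that it exceeds $\gamma/2$ in absolute value tends to $0$. $\square$

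### B.5 Proof of Theorem 2

By Lemmas 5 and 6, an algorithm with at most $Tn$ rounds finds a $\frac1{30}$-stationary point of the random loss (7) with probability at most $1/10$. By averaging, the same bound holds for some fixed loss.

For general $L$, replace $F(z;\xi)$ by $\frac{Ls^2}{60}F(z/s;\xi)$, where $s=1800\epsilon/L$. The new loss satisfies Assumptions 1 and 2 with the given $L$ and $\mu$. Its $\epsilon$-stationary points correspond to the $\frac1{30}$-stationary points of (7). Its initial primal gap is at most $594000\,(T+1)\,\epsilon^2/L$, and its initial dual gap is zero.

Choose
$$T+1=\Big\lfloor\frac{L\Delta}{6\cdot10^5\,\epsilon^2}\Big\rfloor.$$
Then Assumption 3 holds. If $C_0$ is large, then $T\ge1$ and

$$Tn\ge c_0\,\frac{\tau\sqrt\kappa}{\log(\tau\sqrt\kappa)}\cdot\frac{L\Delta}{\epsilon^2}.\qquad\square$$
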